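\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\lfp}{\mathbf{lfp}}
\newcommand{\adjust}{\mathbf{adjust}}
\newcommand{\replay}{\mathbf{replay}}
\newcommand{\vote}{\mathbf{vote}}
\newcommand{\pow}{\mathcal{P}}

\title{Derivatives of least fixpoints in few rounds\\[4pt]
\large Replay, voting, and the maintenance of recursive Datalog}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alvarez-Picallo, Eyers-Taylor, Peyton Jones and Ong gave a derivative of the least fixpoint operator for continuous change actions. On Boolean algebras, iterating their formula takes as many rounds as recomputing the fixpoint.

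We give a derivative that reuses a cached derivation of the old fixpoint. It applies to all monotone maps on a complete lattice with a complete change action, and assumes no continuity. If \emph{some} derivation of the new fixpoint consists of $z$ pieces of the old one, each followed by at most one new step, then it finishes in $z+1$ rounds of parallel evaluation. For Datalog each round is a first-order formula.

We then show that the least fixpoints of any decreasing sequence of $T$ monotone maps on the subsets of an $n$-element set can be maintained in $O(T+n\sqrt{T\log n})$ rounds in total, if computation between rounds is unrestricted. A more general bound covers arbitrary sequences.

For black-box maps, with polynomially many updates and queries per round, the first bound is worst-case optimal to within one round when $z=O(n/\log n)$ with a small enough constant, and the second is optimal up to polylogarithmic factors. All the bounds concern rounds rather than total work.
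\end{abstract}

\section{Introduction}
\label{sec:intro}

The following Datalog rule finds the nodes reachable from node $1$ along a relation $e$:
\[
  r(x)\leftarrow x=1\ \vee\ \exists y.\,(r(y)\wedge e(y,x)).
\]
If $e$ is the path $1\to2\to\dots\to9$, evaluation derives the nodes in the order $1,2,\dots,9$. Now delete the edges $(3,4)$ and $(6,7)$, and insert $(3,7)$ and $(9,4)$. The path becomes
\[
  1\to2\to3\to7\to8\to9\to4\to5\to6,
\]
and the relation $r$ stays the same. How quickly can we find this out?

It is not enough to check that the old result is still a fixpoint. Had we only deleted $(3,4)$ and inserted $(9,4)$, the nodes $4,\dots,9$ would support one another in a cycle and pass that check, although none of them is reachable.

The main theorem of Alvarez-Picallo, Eyers-Taylor, Peyton Jones and Ong~\cite{AEPO} gives a generic answer. It expresses the change to a least fixpoint as another least fixpoint, taken over changes. For relations, however, the least change is the one that deletes everything. Iteration from that change derives the nine nodes again, one per round.

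Yet the old order $1,\dots,9$ is nearly a proof of the new result, and a proposed proof can be checked in parallel. Suppose that in each round we test every segment of the old order against the new rule, accept the segments that follow from what we already know, and apply the rule once more at the end of each:
\begin{center}
\begin{tabular}{llll}
Round & Longest useful segment & One further step & Accumulated result\\
\toprule
1 & $1,2,3$ & $7$ & $\{1,2,3,7\}$\\
2 & $8,9$ & $4$ & $\{1,2,3,4,7,8,9\}$\\
3 & $5,6$ & none & $\{1,\dots,9\}$\\
4 & none & none & unchanged\\
\bottomrule
\end{tabular}
\end{center}
Four rounds suffice however long we make the three pieces of the path. We call this procedure \emph{replay}.

Replay is only as good as the order it is given. Over many updates we may keep caching derivations that the next update destroys, while a durable one goes unnoticed. This raises a second question: how many rounds does a whole sequence of updates need, if the cache is chosen as well as possible? For $T$ deletions over $n$ possible facts, recomputation takes $O(nT)$ rounds, and maintaining ranks in the manner of Even and Shiloach~\cite{ES,CH} takes $O(n^2+T)$. We show that for black-box rules the answer is $T+n\sqrt T$, up to logarithmic factors.

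\subsection{Contributions}

We first construct a derivative of the least fixpoint operator by replay (Theorem~\ref{thm:main}). It takes $z+1$ rounds, where $z$ measures the distance from the cached derivation to the \emph{nearest} derivation of the new fixpoint. This distance never exceeds the number of naive iterations, and is at most $k+1$ if $k$ insertions and deletions repair the cached derivation. We drop all the continuity hypotheses of~\cite{AEPO}. In exchange we require a complete lattice and a minus operator, both of which Datalog has. For Datalog, replay is a program transformation (Corollary~\ref{cor:datalog}).

We then treat sequences of changes on a powerset lattice with $n$ atoms. Choosing the cache by a weighted vote gives
\[
  O\Big(T+\sqrt{nT(n+K)\log n}\Big)
\]
rounds for $T$ arbitrary updates (Theorem~\ref{thm:vote}). Here $K$ measures how much the best sequence of derivations in hindsight has to be rearranged, and $K=0$ for every decreasing sequence. Thus $n$ deletions take $O(n^{3/2}\sqrt{\log n})$ rounds, where both methods above give $O(n^2)$. This algorithm uses exponential computation between rounds.

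Finally, we prove lower bounds in the black-box model, against randomized algorithms with unlimited memory and computation. They match the first bound to within one round when the lattice is large enough (Theorem~\ref{thm:lowerOne}), and the second up to logarithmic factors (Theorem~\ref{thm:lowerMany}).

All proofs are in the appendix.

\section{Change actions and derivatives}
\label{sec:prelim}

We use the terminology of~\cite{AEPO}, which builds on that of Cai et al.~\cite{Cai}.

\begin{defn}
A \emph{change action} $\hat A=(A,\Delta A,\oplus)$ consists of a set $A$, a monoid $\Delta A$, and an action $\oplus:A\times\Delta A\to A$. A \emph{derivative} of a map $h:A\to B$ between change actions is a map $h'$ with
\[
  h(a\oplus\delta a)=h(a)\oplus h'(a,\delta a).
\]
A \emph{minus operator} satisfies $a\oplus(b\ominus a)=b$ for all $a,b$. A change action that has one is \emph{complete}.
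\end{defn}

Products of change actions act componentwise. A complete Boolean algebra $L$ has a complete change action $\hat L_{\bowtie}$, whose changes are disjoint pairs acting by $a\oplus(u,d)=(a\vee u)\wedge\neg d$. This is the one used for Datalog.

\subsection{The maintenance problem}

Let $L$ be a complete lattice with a complete change action, and let $\hat E$ be any change action. Let $F:E\times L\to L$ be monotone in its second argument, with a derivative $F'$. Given $e$ and $\delta e$, put
\[
  f=F(e,\cdot),\qquad g=F(e\oplus\delta e,\cdot),\qquad a=\lfp(f),\qquad
  \adjust(\delta a)=F'((e,a),(\delta e,\delta a)).
\]
We want a change that takes $a$ to $\lfp(g)$. Taking $E$ to be a space of maps and $F$ to be evaluation gives a derivative of the operator $\lfp$ itself. Since $f(a)=a$,
\begin{equation}
\label{eq:adjust}
  g(a\oplus\delta a)=a\oplus\adjust(\delta a),
  \qquad\text{and hence}\qquad
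  g(y)=a\oplus\adjust(y\ominus a).
\end{equation}
So one call to $\adjust$ evaluates $g$ at any point we choose. We call such an evaluation a \emph{query}. A \emph{round} is a batch of queries whose arguments are all fixed before any of the answers is seen.

A derivative always exists here, namely $\lfp(g)\ominus a$. What matters is how many rounds it takes to compute one.

\subsection{Iterating from the least change}

The theorem of~\cite{AEPO} says that $\lfp(\adjust)$ is a derivative of $\lfp$, provided that the maps and the change action are Scott-continuous and the derivative of evaluation is continuous in $a$ and $\delta a$. The least change of $\hat L_{\bowtie}$ is $(\bot,\top)$, which has the following consequence.

\begin{prop}
\label{prop:recompute}
On $\hat L_{\bowtie}$, for every choice of $F'$ and every $m\in\mathbb N$,
\[
  a\oplus\adjust^m(\bot,\top)=g^m(\bot).
\]
\end{prop}

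This iteration therefore reaches the answer exactly when naive evaluation of $g$ does, even if $g=f$.

\section{Derivatives of fixpoints}
\label{sec:replay}

\subsection{Scripts and derivations}

\begin{defn}
A \emph{script} is a sequence $s=(s_i)_{i<\lambda}$ of elements of $L$, where $\lambda$ is an ordinal. Write $s[p,q)=\bigvee_{p\le i<q}s_i$. The script is a \emph{derivation} of $g$ if
\[
  s_i\le g(s[0,i))\ \text{ for all } i<\lambda,
  \qquad\text{and}\qquad s[0,\lambda)=\lfp(g).
\]
\end{defn}

The Kleene iterates of $g$, continued transfinitely if necessary, form a derivation. There are usually many others, and our bounds refer to the most favourable one.

\begin{defn}
A \emph{phrase} of $s$ is a contiguous, possibly empty, segment of $s$, followed by at most one arbitrary element of $L$. The \emph{distance} $z(s,g)$ is the least number of phrases of $s$ whose concatenation is a derivation of $g$. It is $\infty$ if no finite number suffices.
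\end{defn}

Phrases may use the segments of $s$ in any order. The extra element may be large: in Datalog it can hold everything derivable in one step.

\begin{prop}
\label{prop:distance}
If $g^h(\bot)=\lfp(g)$ with $h\in\mathbb N$, then $z(s,g)\le h$. If a derivation of $g$ can be obtained from $s$ by $k$ operations that insert one term or delete a contiguous block, together with $k'$ operations that move a contiguous block, then $z(s,g)\le 1+k+3k'$.
\end{prop}

\subsection{Replay}

\begin{defn}
For $p\le q\le\lambda$, the interval $[p,q)$ \emph{runs from} $x\in L$ if
\[
  s_i\le g(x\vee s[p,i))\qquad\text{for all } p\le i<q.
\]
The \emph{replay operator} is
\[
  \replay_{s,g}(x)=\bigvee\big\{\,g(x\vee s[p,q))\ :\ [p,q)\text{ runs from }x\,\big\}.
\]
\end{defn}

Every argument of $g$ in this definition has the form $x\vee s[p,q)$, so one application of the operator is one round. Some of these queries are speculative, in that their arguments are not below $\lfp(g)$. The next lemma shows that they do no harm, whatever the script.

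\begin{lemma}[Soundness of replay]
\label{lem:sound}
Let $g$ be monotone and let $s$ be any script.
\begin{enumerate}
\item $\replay_{s,g}$ is monotone, and $g\le\replay_{s,g}$.
\item If $[p,q)$ runs from $x$, then $s[p,q)\le\replay_{s,g}(x)$.
\item $\lfp(\replay_{s,g})=\lfp(g)$.
\end{enumerate}
\end{lemma}

Let $y_0=\bot$ and $y_{m+1}=\replay_{s,g}(y_m)$, taking joins at limit ordinals. Let $I_m$ be the union of the intervals that run from $y_m$.

\begin{thm}[Derivatives of least fixpoints by replay]
\label{thm:main}
Let
\begin{itemize}
\item $L$ be a complete lattice with a complete change action,
\item $F:E\times L\to L$ be monotone in its second argument, with any derivative $F'$,
\item $s=s_e$ be any script, chosen for each $e\in E$.
\end{itemize}
Then, with $g$ and $a$ as in Section~\ref{sec:prelim}:
\begin{enumerate}
\item The map $(e,\delta e)\mapsto\lfp(\replay_{s,g})\ominus a$ is a derivative of $e\mapsto\lfp(F(e,\cdot))$.
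\item If $z=z(s,g)$ is finite, then $y_z=\lfp(g)$. Iterating until the value repeats thus computes the derivative in at most $z+1$ rounds. If $s$ has finite length $\lambda$, each round makes at most $1+\binom{\lambda+1}{2}$ calls to $\adjust$.
\item For each stage $m$ before the iteration stabilizes, list $(s_i)_{i\in I_m}$ in their original order and then $y_{m+1}$. The concatenation of these lists is a derivation of $g$.
\end{enumerate}
\end{thm}

The algorithm does not need to know $z$, and part~3 supplies the cache for the next update. With the empty script, $\replay_{s,g}=g$ and we recover the iteration of Proposition~\ref{prop:recompute}.

The distance can be finite even when $g$ is not continuous and its Kleene sequence is transfinite. For example, take a well-founded, infinitely branching tree in which every node has a property $p$, and the rule that derives a node when it has $p$ and all its children are derived. Cache a list of the nodes with children before parents. Removing $p$ from a node at depth $d$ deletes $d+1$ terms from this list, so $z\le d+2$.

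\section{Derivatives for recursive Datalog}
\label{sec:datalog}

Consider a rule $R(x)\leftarrow\varphi(R,x)$ over a finite database. Here $x$ is a tuple of variables, and $\varphi$ is a first-order formula in which $R$ occurs only under an even number of negations. Mutually recursive predicates can be treated as one by tagging their tuples.

We store the script as a total preorder $\preceq$ on the old result, whose equivalence classes are the terms. Write $\varphi(R\cup S,x)$ for the result of replacing each atom $R(v)$ by $R(v)\vee v\in S$. Using the abbreviation
\[
  \mathit{runs}(p,q)\ \equiv\ p\preceq q\ \wedge\
  \forall u.\,\big(p\preceq u\preceq q\ \to\ \varphi(R\cup\{v:p\preceq v\prec u\},u)\big),
\]
the \emph{replay rule} is
\[
  R(x)\leftarrow\varphi(R,x)\ \vee\
  \exists p,q.\,\big(\mathit{runs}(p,q)\wedge\varphi(R\cup\{v:p\preceq v\preceq q\},x)\big).
\]
It is again first-order, and $R$ again occurs only positively.

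\begin{corollary}
\label{cor:datalog}
After an arbitrary change to the database, the replay rule has the same least fixpoint as the original rule, and naive evaluation reaches it within $z(s,g)$ iterations. The preorder for the new result can be built alongside it, with one first-order update per iteration.
\end{corollary}

Universal quantification and recursion through negation therefore need no special treatment, as long as the rule stays positive. Each iteration does cost more than an iteration of the original rule, since it ranges over pairs $p,q$.

\section{Sequences of changes}
\label{sec:sequences}

From now on $L=\pow(V)$, where $|V|=n\ge2$. Monotone maps $g_1,\dots,g_T$ arrive one at a time, and we must produce $\lfp(g_t)$ before seeing $g_{t+1}$. Applying $\ominus$ to consecutive outputs gives the changes. The sequence is \emph{decreasing} if $g_{t+1}(X)\subseteq g_t(X)$ for all $t$ and $X$. Deleting facts from relations that occur positively in a rule produces such a sequence.

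\subsection{Drift}

\begin{defn}
An ordering $\sigma$ of $V$ \emph{fits} $g$ if some prefix of $\sigma$, read as a script of singletons, is a derivation of $g$. Let $c(\sigma,\tau)$ be the least number of cuts that split $\sigma$ into blocks which can be rearranged to give $\tau$. The \emph{drift} of $g_1,\dots,g_T$ is
\[
  K=\min\Big\{\sum_{t=2}^{T}c(\sigma_{t-1},\sigma_t)\ :\ \sigma_t\text{ fits }g_t\text{ for every }t\Big\}.
\]
\end{defn}

\begin{prop}
\label{prop:drift}
Every sequence has drift at most $(n-1)(T-1)$. Every decreasing sequence has drift $0$.
\end{prop}

So one ordering serves an entire decreasing sequence. It depends on future updates, however, and has to be learned.

\subsection{Choosing the script by voting}

We keep a weight $\mu(\sigma)$, initially $1$, for each ordering $\sigma$. For $X\subsetneq V$, let $\sigma\langle X\rangle$ be the first element of $\sigma$ outside $X$, and let
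\[
  \vote(X,v)=\sum_{\sigma\,:\,\sigma\langle X\rangle=v}\mu(\sigma).
\]
When $g=g_t$ arrives with $t\ge2$, we first replace $\mu$ by
\begin{equation}
\label{eq:mix}
  \tau\ \mapsto\ \sum_\sigma\mu(\sigma)\,(2n)^{-2c(\sigma,\tau)}.
\end{equation}
For every $t$, we then set $X=\emptyset$ and repeat the following round.
\begin{enumerate}
\item Put $X_0=X$. While $X_j\ne V$, choose $v_j\notin X_j$ maximizing $\vote(X_j,v_j)$, and put $X_{j+1}=X_j\cup\{v_j\}$.
\item Query $g$ at all the sets $X_j$. Let $Y$ be the first $X_j$ for which $X_j=V$ or $v_j\notin g(X_j)$.
\item If $g(Y)\subseteq Y$, output $Y$ and wait for the next map. Otherwise set $\mu(\sigma)=0$ for every $\sigma$ with $\sigma\langle Y\rangle\notin g(Y)$, and put $X=Y\cup g(Y)$.
\end{enumerate}

A round that fails to finish still makes progress of one kind or the other. If $g(Y)$ contains many new facts, then $X$ grows by a lot. If it contains few, then the rejected favourite $v_j$ carried a large share of the weight, and we have learned a lot about the ordering.

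\begin{thm}[Derivatives along a sequence of changes]
\label{thm:vote}
On any sequence of $T$ monotone maps on $\pow(V)$ with drift $K$, the voting algorithm outputs every least fixpoint. It makes at most $n+1$ queries per round, and takes at most
\[
  3T+\sqrt{nT\,(n+2K)\log_2(2n)}
\]
rounds in total. In particular, a decreasing sequence takes $O(T+n\sqrt{T\log n})$ rounds.
\end{thm}

The algorithm is deterministic and needs neither $T$ nor $K$. For decreasing sequences it improves on $\min(nT,\,n^2+T)$ throughout the range $\log n\ll T\ll n^2/\log n$. It does keep $n!$ weights, so the theorem bounds the interaction with the maps, and not the running time.

\section{Lower bounds}
\label{sec:lower}

We now regard the maps as black boxes. In each round an algorithm makes at most $Q$ queries to any of the maps that have arrived so far. This includes algorithms that call the derivative $F'((e,x),(\delta e,\delta x))=F(e\oplus\delta e,x\oplus\delta x)\ominus F(e,x)$ on consecutive maps, since two queries simulate one call.

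Memory and computation are unlimited, and the algorithm may be randomized. It is \emph{correct} on an input if each of its outputs is right with probability at least $2/3$. We count its rounds in the worst case.

\begin{thm}[One change]
\label{thm:lowerOne}
There is a constant $C$ with the following property. Let $z\ge2$ and $n\ge Cz\log_2(zQ)$. Let $f$ be the constant map with value $V$, known to the algorithm, and let $s$ be any script. If an algorithm is correct on every monotone $g$ with $z(s,g)\le z$, then it takes at least $z$ rounds on some such $g$ with $\lfp(g)=\lfp(f)$.
\end{thm}

So Theorem~\ref{thm:main} cannot be improved by more than one round as a function of $z$. Nor can $z$ be replaced by any function of the size of the change to the output, since the output here does not change.

\begin{thm}[Many changes]
\label{thm:lowerMany}
Let $0\le K\le nT$. An algorithm that is correct on all sequences of length $T$ and drift at most $K$ takes
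\[
  \Omega\left(T+\frac{\sqrt{nT\,(n+K)}}{\log(nTQ)}\right)
\]
rounds on some such sequence. For $K=0$ this holds even if the inputs are restricted to decreasing sequences.
\end{thm}

When $T$ and $Q\ge n+1$ are polynomial in $n$, Theorems~\ref{thm:vote} and~\ref{thm:lowerMany} differ by a factor of $O(\log^{3/2}n)$.

The hard sequences arrange the facts in about $n/\sqrt T$ layers. Each update withdraws a few random facts from every layer, and these can only be discovered one layer per round. A short derivation that survives all these updates is hidden among the layers. After $\sqrt T$ updates we give it away and hide another in the facts that remain. Each hidden derivation uses few facts, so this can be done $\sqrt T$ times.

\section{Related work}

\subsection{Derivatives of fixpoints}

Our starting point is~\cite{AEPO}, whose fixpoint theorem is developed further, still for continuous change actions, in Alvarez-Picallo's thesis~\cite{thesis}. That theorem also applies to dcpos that are not lattices and to incomplete change actions, which we do not treat. On Boolean algebras, where it is applied to Datalog, our hypotheses are strictly weaker. Arntzenius and Krishnaswami~\cite{AK} differentiate fixpoints with respect to increasing changes. Passing a cache along with a derivative is due, in the incremental $\lambda$-calculus, to Giarrusso et al.~\cite{GRS}.

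\subsection{Datalog}

\subsubsection{Incremental maintenance}

DRed~\cite{GMS} removes the consequences of deleted facts and then rederives those that still hold. Later algorithms search backwards for alternative proofs~\cite{MNPH}. Differential dataflow~\cite{MMII} and DBSP~\cite{DBSP} maintain the value of every iteration, and Yang, Chajed and Reps~\cite{YCR} give a theory of when such computations may stop. If the pieces of the path in Section~\ref{sec:intro} are made long, all these methods follow a chain of dependent steps of linear length. They are designed to save work, and in that respect they can be much better than replay.

\subsubsection{Dynamic complexity}

DynFO~\cite{PI} asks for a single first-order update per change, and contains reachability under single-edge changes~\cite{DKMSZ}. Corollary~\ref{cor:datalog} allows $z+1$ updates, and covers every positive first-order rule under arbitrary changes. Our lower bounds concern black boxes and do not separate any classes of explicit programs.

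The rank technique of Even and Shiloach~\cite{ES} was extended to least fixpoints on game graphs by Chatterjee and Henzinger~\cite{CH}. Each of $n$ ranks rises at most $n$ times, which gives the bound $O(n^2+T)$ quoted in the introduction. We know of no earlier bound for general monotone maps that is polynomially below both this and $nT$.

\subsection{Reusing traces}

Ramalingam and Reps~\cite{RR} measure incremental algorithms by the size of the change to the input and output. Bounds in terms of a distance between traces appear in self-adjusting computation, including with reordering~\cite{LAB}, and in Veldhuizen's maintenance of joins~\cite{Vel}. Those distances compare the old and new runs of a fixed program. Ours is a minimum over all derivations of the new result.

Phrases are borrowed from Lempel--Ziv parsing~\cite{LZ} and Tichy's block moves~\cite{Tichy}. Checking a draft in parallel and gaining one further step is also the principle of speculative decoding~\cite{LKM}.

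\subsection{Online learning and query complexity}

The voting algorithm adapts the halving algorithm~\cite{Lit}. It uses orderings as experts, as Kleinberg et al.\ do~\cite{KNS}, and shares weight among them in the manner of Herbster and Warmuth~\cite{HW}. What we add is the trade-off between the weight a round eliminates and the number of facts it derives.

Parys~\cite{Parys} studied the number of black-box queries needed for nested fixpoints, and a recent preprint~\cite{nested} obtains a polynomial bound for that problem by halving a set of candidates. These results count queries for a static problem. Hiding random layers so that each round uncovers only one is a standard way to bound adaptivity~\cite{Nem,BS}. Our construction has the further task of making this possible again after every update of a decreasing sequence.

\section{Future work}

The main open question is whether the bound of Theorem~\ref{thm:vote} can be attained with polynomial computation between rounds, or better, with first-order rounds. It would also be useful to know when replay can be implemented with little total work, for instance by retesting only those segments that a change touches. We have not evaluated either algorithm experimentally.

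\section{Conclusions}

A cached derivation gives a derivative of the least fixpoint operator whose number of rounds is governed by the distance to the nearest new derivation, with no assumption of continuity. Over $T$ deletions on $n$ facts, the best choice of cache brings the total for black-box maps to $T+n\sqrt T$ rounds up to logarithmic factors, and with polynomially many queries per round no choice does substantially better.

\appendix
\section{Proofs}

We use throughout the Knaster--Tarski theorem: on a complete lattice, the least fixpoint of a monotone map $g$ is the least $y$ with $g(y)\le y$.

\subsection{Change actions and derivatives}

\begin{proof}[Proof of Proposition~\ref{prop:recompute}]
For $m=0$ we have $a\oplus(\bot,\top)=\bot$. The inductive step is the first identity in~\eqref{eq:adjust}.
\end{proof}

\subsection{Derivatives of fixpoints}

\begin{proof}[Proof of Proposition~\ref{prop:distance}]
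The derivation $g(\bot),\dots,g^h(\bot)$ consists of $h$ phrases with empty segments.

For the second claim, $s$ is a single phrase, and any contiguous part of a phrase is a phrase. Deleting a block splits at most one phrase in two. An inserted term either becomes the last element of the first half of a phrase that it splits, or forms a new phrase between two others. Both operations add at most one phrase. Moving a block makes three cuts, and so adds at most three.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
(1) If $x\le x'$, every interval that runs from $x$ also runs from $x'$, and $g(x\vee s[p,q))\le g(x'\vee s[p,q))$. This gives monotonicity. The empty interval always runs, and contributes $g(x)$.

(2) For $p\le i<q$ the interval $[p,i)$ also runs from $x$. Hence $s_i\le g(x\vee s[p,i))\le\replay_{s,g}(x)$.

(3) Part (1) gives $\lfp(g)\le\lfp(\replay_{s,g})$. Conversely, let $y=\lfp(g)$ and suppose that $[p,q)$ runs from $y$. By transfinite induction on $i\in[p,q)$,
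\[
  s_i\le g(y\vee s[p,i))=g(y)=y.
\]
Thus $g(y\vee s[p,q))=y$ for every such interval, and $\replay_{s,g}(y)=y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) By Lemma~\ref{lem:sound}(3), $a\oplus(\lfp(\replay_{s,g})\ominus a)=\lfp(g)$.

(2) By the same lemma, the $y_m$ increase and stay below $\lfp(g)$. Take a derivation of $g$ made of $z$ phrases, and let $x_j$ be the join of its first $j$ phrases. We show that $x_j\le y_j$. This holds for $j=0$.

Suppose that phrase $j+1$ is the segment indexed by $[p,q)$, possibly followed by an element $u$. The definition of a derivation gives
\[
  s_i\le g(x_j\vee s[p,i))\le g(y_j\vee s[p,i))\qquad(p\le i<q).
\]
So $[p,q)$ runs from $y_j$, and $s[p,q)\le y_{j+1}$ by Lemma~\ref{lem:sound}(2). If $u$ is present, then
\[
  u\le g(x_j\vee s[p,q))\le g(y_j\vee s[p,q))\le y_{j+1}.
\]
Since also $x_j\le y_j\le y_{j+1}$, we get $x_{j+1}\le y_{j+1}$.

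Therefore $\lfp(g)=x_z\le y_z\le\lfp(g)$, and one more round detects that the value repeats. A round queries $x$ and the points $x\vee s[p,q)$ for the $\binom{\lambda+1}{2}$ nonempty intervals. By~\eqref{eq:adjust}, each query is one call to $\adjust$.

(3) By Lemma~\ref{lem:sound}(2), all the terms listed at stage $m$ are below $y_{m+1}$, which is itself listed. So the terms listed before stage $m$ have join $y_m$, and the whole script has join $\lfp(g)$.

If $i\in I_m$, then $i$ belongs to an interval $[p,q)\subseteq I_m$ that runs from $y_m$. We have $s_i\le g(y_m\vee s[p,i))$, and all the terms indexed by $[p,i)$ are listed before $s_i$. Finally, monotonicity gives $y_{m+1}\le g(y_m\vee\bigvee_{i\in I_m}s_i)$. Thus every term is below $g$ of the join of its predecessors.
\end{proof}

\subsection{Derivatives for recursive Datalog}

\begin{proof}[Proof of Corollary~\ref{cor:datalog}]
The formula $\mathit{runs}(p,q)$ says that the interval of classes from that of $p$ to that of $q$, inclusive, runs from $R$. The first disjunct of the rule accounts for the empty interval. So the immediate consequence operator of the replay rule is $\replay_{s,g}$, and Theorem~\ref{thm:main} applies.

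Take the derivation from part~3 of that theorem, remove from each term the facts that occur in earlier terms, and discard the empty terms. This preserves the joins of prefixes, so the result is a derivation, and its terms are the classes of a total preorder. At stage $m$ this preorder is extended by the facts of $y_{m+1}\setminus y_m$. First come those $u$ satisfying $\exists p,q.\,(\mathit{runs}(p,q)\wedge p\preceq u\preceq q)$, ordered by $\preceq$. The others follow as a single class. This extension is first-order definable from the database, $y_m$, $\preceq$, and the preorder built so far.
\end{proof}

\subsection{Sequences of changes}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Call a list of distinct facts \emph{valid} for $g$ if each belongs to $g$ of the set of its predecessors. The set $X$ of facts in a valid list is contained in $\lfp(g)$. If $X\ne\lfp(g)$, then $g(X)\not\subseteq X$, so the list can be extended. Hence every valid list extends to a derivation, and in particular some ordering fits $g$. Since $c(\sigma,\tau)\le n-1$, the first claim follows.

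For a decreasing sequence, start with a derivation of $g_T$ by singletons. It is valid for $g_{T-1}$, so it extends to a derivation of $g_{T-1}$. Continue down to $g_1$, and then append the remaining facts. The resulting ordering fits every $g_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vote}]
\emph{Correctness.} Suppose that $X\subseteq\lfp(g)$ at the start of a round. Each element added in passing from $X$ to $Y$ belongs to $g$ of the preceding set, so $Y\subseteq\lfp(g)$. If $g(Y)\subseteq Y$, then $Y=\lfp(g)$. Otherwise $Y\cup g(Y)$ is a subset of $\lfp(g)$ strictly larger than $X$. So the algorithm terminates with the right answer.

There are $T$ rounds that produce an output. Number the other rounds $1,\dots,N$, over the whole sequence, and let $m_r=|g(Y)\setminus Y|\ge1$ in round $r$. For each map the sets $g(Y)\setminus Y$ are disjoint, and so
\begin{equation}
\label{eq:gain}
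  \sum_{r=1}^N m_r\le nT.
\end{equation}

\emph{The total weight falls.} Let $W$ and $W'$ be the total weights before and after round $r$. In this round $Y=X_j\ne V$ and $v_j\notin g(Y)$. Put $w=\vote(Y,v_j)$. Each surviving ordering votes for one of the $m_r$ elements of $g(Y)\setminus Y$, and $v_j$ has the largest vote, so $W'\le m_rw$. The orderings that vote for $v_j$ are eliminated. Therefore
\[
  W\ge W'+w\ge(1+1/m_r)\,W'\ge2^{1/m_r}\,W',
\]
where we used $2^x\le1+x$ for $0\le x\le1$.

For fixed $\sigma$, the number of $\tau$ with $c(\sigma,\tau)=i$ is at most $\binom{n-1}{i}(i+1)!\le(2n)^i$. So step~\eqref{eq:mix} multiplies the total weight by at most
\[
  \sum_{i\ge0}(2n)^{-i}\le1+1/n\le2^{2/n}.
\]
The final total weight is thus at most $n!\cdot2^{2T/n-\sum_r1/m_r}$.

\emph{Some weight survives.} Let $\sigma_1,\dots,\sigma_T$ attain the drift $K$. In a round for $g_t$ that produces no output we have $Y\subsetneq\lfp(g_t)$. Hence $\sigma_t\langle Y\rangle$ lies in the prefix of $\sigma_t$ that derives $\lfp(g_t)$. All its predecessors are in $Y$, so it belongs to $g_t(Y)$. Thus $\sigma_t$ loses no weight while $g_t$ is being processed. By~\eqref{eq:mix} and induction on $t$, the final weight of $\sigma_T$ is at least $(2n)^{-2K}$.

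Comparing the two estimates gives
\begin{equation}
\label{eq:learn}
  \sum_{r=1}^N\frac1{m_r}\le(n+2K)\log_2(2n)+\frac{2T}{n}.
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:gain} and~\eqref{eq:learn},
\[
  N^2\le\Big(\sum_r m_r\Big)\Big(\sum_r\frac1{m_r}\Big)\le nT(n+2K)\log_2(2n)+2T^2.
\]
The stated bound on $T+N$ follows. For decreasing sequences, apply Proposition~\ref{prop:drift}.
\end{proof}

\subsection{Lower bounds}

\subsubsection*{A random decreasing sequence}

Let $\ell,M,b\ge1$ be integers with $5Mb\ell\le n$. Fix disjoint sets $B_1,\dots,B_\ell\subseteq V$, each of size $5Mb$. We construct $M^2$ maps, in $M$ \emph{phases} of $M$ \emph{steps}. Each phase chooses one \emph{key} of size $b$ inside each $B_j$.

Consider one phase. List the keys of the earlier phases as $P_1,P_2,\dots$, ordered by phase and then by $j$, and let $P$ be their union. The \emph{layers} of this phase are $A_j=B_j\setminus P$, so $|A_j|\ge4Mb$. We make the following random choices.
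\begin{itemize}
\item For each step $t$ of the phase and each $j$, independently choose a uniform $b$-subset $D_{t,j}\subseteq A_j$, called a \emph{trap}. Put $D_t=\bigcup_jD_{t,j}$.
\item Then choose the key $C_j$ as a uniform $b$-subset of the part of $A_j$ that lies in no trap of this phase. That part has at least $|A_j|-Mb\ge\frac34|A_j|$ elements.
\end{itemize}
A set $X$ is \emph{thick at} $j$ if $|X\cap A_j|\ge|A_j|/2$. It \emph{passes} $j$ if it is thick at $j$ or contains $C_j$. For a step $t$ of this phase, let $g_t(X)$ consist of:
\begin{enumerate}
\item[(a)] every $P_i$ such that $P_1\cup\dots\cup P_{i-1}\subseteq X$;
\item[(b)] if $P\subseteq X$, every $v\in A_j$, for each $j$, such that
  \begin{itemize}
  \item $X$ passes $1,\dots,j-1$,
  \item $v$ lies in no trap of an earlier step of this phase, and
  \item $v\notin D_{t,j}$, or $X$ meets $D_{t,1}\cup\dots\cup D_{t,j-1}$;
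  \end{itemize}
\item[(c)] if $P\subseteq X$ and $X$ passes $1,\dots,\ell$, all of $V$.
\end{enumerate}
Define $g_t^-$ in the same way, except that (c) also requires $X$ to meet $D_t$.

\begin{lemma}
\label{lem:family}
These maps are monotone, and $g_{t+1}\le g_t$ and $g_t^-\le g_t$. Moreover, $\lfp(g_t)=V$ and $\lfp(g_t^-)\ne V$. Both $g_1$ and $g_1^-$ reach their least fixpoints within $\ell+1$ Kleene iterations.
\end{lemma}

\begin{proof}
Every condition on $X$ is upward closed, so the maps are monotone. Clearly $g_t^-\le g_t$.

If $t$ and $t+1$ are in the same phase, their rules (a) and (c) agree. Rule (b) for $t+1$ yields no element of $D_t$, so everything it yields is also yielded by rule (b) for $t$.

Suppose instead that $t+1$ begins a new phase, and keep the notation of the phase of $t$. Rule (a) for $t+1$ additionally yields $C_j$ when $P\cup C_1\cup\dots\cup C_{j-1}\subseteq X$. In that case rule (b) for $t$ yields $C_j$, because keys avoid traps. Rules (b) and (c) for $t+1$ apply only when $P\cup C_1\cup\dots\cup C_\ell\subseteq X$, and then $g_t(X)=V$. So $g_{t+1}\le g_t$ in both cases.

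Iterating $g_t$ derives $P$, then $C_1,\dots,C_\ell$ in turn, and then $V$. On the other hand $g_t^-(V\setminus D_t)\subseteq V\setminus D_t$, so $\lfp(g_t^-)$ avoids the nonempty set $D_t$.

For $t=1$ we have $P=\emptyset$, and iteration $j\le\ell$ of either map contains $A_j\setminus D_{1,j}\supseteq C_j$. So $g_1^{\ell+1}(\emptyset)=V$. Rule (c) of $g_1^-$ never applies below its least fixpoint. That fixpoint is therefore $\bigcup_j(A_j\setminus D_{1,j})$, and is reached within $\ell$ iterations.
\end{proof}

Call a query $X$ to $g_t$ \emph{revealing} if $g_t(X)\ne g_t^-(X)$. Such an $X$ passes every layer and avoids $D_t$.

\begin{lemma}
\label{lem:hide}
Fix a step $t$ and an algorithm that always makes at most $N$ queries in total on $g_1,\dots,g_t$. The probability that it makes a revealing query in the first $\ell$ rounds after $g_t$ arrives is at most $2N\ell\,(2/3)^b$.
\end{lemma}

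\begin{proof}
Fix the algorithm's coins and all the choices made in phases before that of $t$. We use twice the fact that a uniform $b$-subset of a set lies in a given part of relative size at most $\rho$ with probability at most $\rho^b$. The two auxiliary runs below are cut off after $N$ queries.

\emph{The keys stay hidden.} For each step $t'$ of the current phase, define $\tilde g_{t'}$ by replacing ``passes'' with ``is thick at'' in rules (b) and (c). The \emph{ideal run} uses these maps in place of the $g_{t'}$. It is determined by the traps.

Let $\mathcal E_1$ be the event that some query $X$ of the ideal run contains some $C_j$ without being thick at $j$. Condition on the traps. A set that is not thick at $j$ contains less than $2/3$ of the elements from which $C_j$ is drawn. Hence
\[
  \Pr[\mathcal E_1]\le N\ell\,(2/3)^b.
\]
Outside $\mathcal E_1$, each query of the ideal run passes exactly the layers at which it is thick. By induction on the rounds, the real and ideal runs then coincide.

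\emph{The traps are found one layer at a time.} Now fix the traps of the steps before $t$. For $1\le i\le\ell$, obtain $h_i$ from $\tilde g_t$ by replacing $D_{t,j}$ with $\emptyset$ for all $j>i$. The only traps of step $t$ on which $h_i$ depends are $D_{t,1},\dots,D_{t,i}$.

Say that $X$ \emph{evades} $i$ if it is thick at $i$ and avoids $D_{t,i}$. If $X$ does not evade $i$, then $h_i(X)=\tilde g_t(X)$. Indeed, the two maps can differ only through rule (b) for a layer $j>i$. That rule applies only if $X$ is thick at $i$. In that case $X$ meets $D_{t,i}$, and the last condition of the rule holds for both maps.

Consider a third run, which follows the ideal run except that queries to $\tilde g_t$ in round $i\le\ell$ of step $t$ are answered by $h_i$. Its queries in round $i$ are determined by $D_{t,1},\dots,D_{t,i-1}$, and so are independent of $D_{t,i}$. Conditionally on those earlier traps, each evades $i$ with probability at most $2^{-b}$. Let $\mathcal E_2$ be the event that, for some $i\le\ell$, a query in round $i$ of step $t$ of this run evades $i$. Then
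\[
  \Pr[\mathcal E_2]\le N2^{-b}.
\]
Outside $\mathcal E_2$, the third run and the ideal run coincide through round $\ell$ of step $t$.

Outside both events, consider a real query in round $i\le\ell$ of step $t$. If it passes every layer, then it is thick at $i$. It does not evade $i$, so it meets $D_t$ and is not revealing. Finally, $\Pr[\mathcal E_1]+\Pr[\mathcal E_2]\le2N\ell\,(2/3)^b$.
\end{proof}

\begin{lemma}
\label{lem:reveal}
Suppose that an algorithm is correct at step $t$ on both $g_1,\dots,g_{t-1},g_t$ and $g_1,\dots,g_{t-1},g_t^-$. On the first input, it makes a revealing query during step $t$ with probability at least $1/3$.
\end{lemma}

\begin{proof}
With the same coins, the two runs agree until a revealing query is made. By Lemma~\ref{lem:family}, the output at step $t$ is $V$ with probability at least $2/3$ in the first run, and at most $1/3$ in the second.
\end{proof}

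\subsubsection*{The two theorems}

\begin{proof}[Proof of Theorem~\ref{thm:lowerOne}]
Take $\ell=z-1$, $M=1$ and $N=\ell Q$. Choose $b=O(\log(zQ))$ such that $2N\ell\,(2/3)^b<1/3$. For a suitable constant $C$, the hypothesis on $n$ gives $5b\ell\le n$.

By Lemma~\ref{lem:family} and Proposition~\ref{prop:distance}, both $g_1$ and $g_1^-$ are at distance at most $z$ from any script, and $\lfp(g_1)=V=\lfp(f)$. Suppose that the algorithm always took at most $\ell$ rounds on $g_1$. By Lemma~\ref{lem:hide}, it would make a revealing query with probability less than $1/3$. This contradicts Lemma~\ref{lem:reveal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowerMany}]
Suppose that the algorithm always takes at most $\beta$ rounds on the permitted sequences. Since $K\le nT$, the claimed bound is $O(nT)$, so we may assume that $\beta\le nT$. The algorithm then makes at most $N=nTQ$ queries.

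First, $\beta\ge T/3$. To see this, compare the sequence in which every map has constant value $V$ with the one that switches to constant value $\emptyset$ at step $t$. Both are decreasing. As in Lemma~\ref{lem:reveal}, on the first sequence the algorithm makes a query during step $t$ with probability at least $1/3$. Now sum over $t$.

For the main term, choose $b=O(\log(nTQ))$ such that $2Nn\,(2/3)^b\le1/6$, and put
\[
  J=\min\big(T,\,1+\lfloor K/n\rfloor\big),\qquad
  T'=\lfloor T/J\rfloor,\qquad
  M=\big\lceil\sqrt{T'}\big\rceil,\qquad
  \ell=\Big\lfloor\frac{n}{5Mb}\Big\rfloor.
\]
We claim that
\begin{equation}
\label{eq:beta}
  \beta\ge JT'(\ell+1)/6.
\end{equation}
If $\ell=0$, this follows from $\beta\ge T/3$.

Otherwise, concatenate $J$ independent copies of the random sequence $g_1,\dots,g_{T'}$, and repeat the last map until the length is $T$. Each copy is decreasing, so by Proposition~\ref{prop:drift} the whole sequence has drift at most $(J-1)(n-1)\le K$. The same holds if we replace some $g_t$, and everything after it, by $g_t^-$. When $K=0$ we have $J=1$, and all these sequences are decreasing.

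Consider any of the first $JT'$ steps. After we condition on the earlier copies, the algorithm can simulate them itself, so Lemmas~\ref{lem:hide} and~\ref{lem:reveal} apply to the current copy. A revealing query occurs during this step with probability at least $1/3$, and within its first $\ell$ rounds with probability at most $1/6$. So the step lasts at least $\ell+1$ rounds with probability at least $1/6$. Summing the expectations proves~\eqref{eq:beta}.

Finally, we have $\ell+1>n/(5Mb)$, $M\le2\sqrt{T'}$ and $T'\ge T/(2J)$. We also have $J\ge(n+K)/(2n)$, using $K\le nT$ in the case $J=T$. Therefore
\[
  \beta\ \ge\ \frac{nJ\sqrt{T'}}{60\,b}\ \ge\ \frac{n\sqrt{JT/2}}{60\,b}\ \ge\ \frac{\sqrt{nT(n+K)}}{120\,b}.
\]
Together with $\beta\ge T/3$, this proves the theorem.
\end{proof}

\end{document}
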